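# Uniform versus uncertainty sampling for every classifier: How much actively collected labels are worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty sampling is meant to save labels, yet in high dimensions it can lose to uniform sampling. Existing proofs of this effect fix the classifier that is trained on the collected data, which leaves open whether a better classifier would close the gap. We show that it would not. For the truncated Gaussian mixture of Ţifrea, Clarysse and Yang, we determine up to logarithmic factors the smallest error that any classifier, linear or not, can reach from the labeled set. The answer is an explicit effective sample size. It covers every batch size from fully sequential to two-stage sampling, arbitrarily large pools, and queries driven by the max-margin classifier or by any ridge-penalized calibrated convex loss. In one regime, $d/\operatorname{polylog}d$ actively collected labels are worth less than $\operatorname{polylog}d$ uniform ones. A second theorem shows that changing the linear learner behind the queries cannot restore the passive learning curve either.

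**Keywords:** uncertainty sampling, active learning, minimax lower bounds, sample reusability

## 1. Introduction

Labels that are expensive to obtain are usually kept for a long time. A laboratory that pays for a thousand assays will reuse the results with models that did not exist when the compounds were selected. It therefore needs to know how much information its labeled set contains, and not only how well the current model does on it.

A common way to select the points is *uncertainty sampling* (Lewis and Gale, 1994), which repeatedly labels the point nearest to the current decision boundary. Ţifrea, Clarysse and Yang (2022, 2023) showed that this can be worse than uniform sampling when the budget is smaller than the dimension, even on noiseless data. Their theorem bounds the error of the max-$\ell_2$-margin classifier after oracle or two-stage sampling.

Two remedies suggest themselves. First, one could keep the labels and train a better model, for instance one that corrects for the selection bias. Second, one could select the points with a better learner. We prove that neither remedy restores the performance of passive learning in this model. The first is ruled out by a lower bound for all classifiers, which we match up to logarithmic factors. The second is limited by an inequality that holds for every linear learner: its accuracy at the end is bounded in terms of the errors it made along the way.

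## 2. Theoretical analysis of the data collected by uncertainty sampling

**Prediction task and training data.** We predict $y\in\{-1,1\}$ from $x\in\mathbb R^d$. A *rule* maps the ordered labeled set $\mathcal D$ to a classifier $f_{\mathcal D}:\mathbb R^d\to[-1,1]$, with error $\operatorname{Err}(f)=\frac12(1-\mathbb E[yf(x)])$. Values inside $(-1,1)$ represent randomized predictions. A rule may know the sampling strategy and all parameters except the ground truth. It does not see the points that remain unlabeled.

A rule is *equivariant* if $f_{R\mathcal D}(Rx)=f_{\mathcal D}(x)$ for all orthogonal $R$. Examples are max-margin classifiers, kernel machines with radial or dot-product kernels, and fully connected networks trained by gradient descent, with the error averaged over a Gaussian initialization.

**Collecting the training set.** We have $k$ i.i.d. labeled seed points, an independent pool of $N$ unlabeled points, and a total budget of $n$ labels. These are $n_{\rm seed}$, $n_u$ and $n_\ell$ in Ţifrea et al. (2022). Uncertainty sampling labels the remaining pool point that minimizes $|\langle\hat\theta,x\rangle|$, and a *learner* refits $\hat\theta$ after every $b$ queries (Appendix B). Thus $b=1$ is the usual sequential algorithm and $b=n-k$ is two-stage sampling. *Oracle uncertainty sampling* uses the ground truth in place of $\hat\theta$.

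**Data distribution.** For a unit vector $\theta^\star$, let
$$x=ys\,\theta^\star+z .$$
Here $y$ is a uniform sign, the signal $s$ follows $\mathcal N(\mu,\sigma^2)$ truncated to $(0,\infty)$, and $z$ is standard Gaussian on the orthogonal complement of $\theta^\star$. The three are independent. As in the comparison of Ţifrea et al. (2023), the classes are not well separated: we take $0\le\mu\le2\sigma$ and $\sigma\ge1$. Define
$$n_*=\frac d{\sigma^4},\qquad \varepsilon(m)=\min\Big\{1,\sqrt{n_*/m}\Big\}.$$
We will see that $\varepsilon(m)$ is the order of the best error attainable with $m$ uniform labels.

**Main results.** The first theorem converts actively collected labels into uniform ones. Appendix C contains the formal statements and proofs.

**Theorem 1 (informal).** *In high dimensions, the smallest error that any rule can reach from the labeled set is $\varepsilon(n_{\rm eff})$, up to factors polylogarithmic in $n$ and independent of $N$, where:*

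1. *for **uniform sampling**, $n_{\rm eff}=n$;*
2. *for **oracle uncertainty sampling**, $n_{\rm eff}=k+n^3/N^2$;*
3. *for **uncertainty sampling** with batch size $b$, driven by the max-margin classifier or by any ridge-penalized calibrated convex loss,*
$$n_{\rm eff}=k+b\min\Big\{1,\frac{n_*}k\Big\}+\min\{n,\sqrt{nn_*}\}+\frac{n^3}{N^2}.\tag{1}$$

The four terms of (1) come from the seed, the first batch, the later queries, and the shortage of pool points near the boundary. With $b=1$, a small seed, a large pool and $n\ge n_*$, the $n$ labels are worth about $\sqrt{nn_*}$ uniform ones. The best possible error is then the square root of the passive error.

The second theorem makes no assumption on how the linear classifiers $\hat\theta_t$ are computed from the first $t$ labels.

**Theorem 2 (informal).** *Run uncertainty sampling with an arbitrary learner, and put $e_t=\operatorname{Err}(\hat\theta_t)+1/\sigma$. For a uniformly random $\theta^\star$, with high probability and up to a logarithmic factor,*
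$$e_n\gtrsim\varepsilon\Big(k+\frac{n^3}{N^2}+\sum_{t=k}^{n-1}e_t^2\Big).$$

In words, a query selected by a classifier with error $e$ is worth at most about $e^2$ uniform labels.

The intuition is as follows. Let $K$ be the sum of the squared signals of the labeled points. By a symmetry argument, no rule does better than the projection of $\theta^\star$ onto the span of these points. That projection has a noise-to-signal ratio $\alpha$ of about $\sqrt{d/K}$. A point on the boundary of a classifier with ratio $\alpha\le\sigma$ has a signal of about $\alpha$. A learner that uses its data well therefore adds about $d/K$ to $K$ with each query. This gives $K\approx\sqrt{nd}$, whereas uniform sampling gives $K\approx n\sigma^2$.

## 3. Comparison with passive learning

**When passive learning wins.** For $b=1$, uniform sampling beats every rule trained on the actively collected set once $n\gg k$, $n\gg n_*$ and $N\gg n$, where $\gg$ hides powers of $\log n$. The gap can be very large. Corollary 5 gives parameters for which $O(\log^7d)$ uniform labels beat $d/\log^{20}d$ actively collected ones, whatever the batch size.

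**Relation to the theorem of Ţifrea et al. (2022).**

| | Earlier theorem | This paper |
|---|---|---|
| Final classifier | max-margin | any rule |
| Selecting learner | max-margin | any regular learner (C.2); any linear learner in Theorem 2 |
| Schedule | oracle or two-stage | oracle or any batch size |
| Pool size in the comparison | at most $e^{O(d/n)}$ | no upper limit |
| All points are support vectors | assumed | not assumed |
| Error under active sampling | lower bound | lower and upper bounds that match up to logarithms |

In exchange, our constants are not explicit, the seed must have logarithmic size, and the dimension must satisfy the conditions in Appendix C.3. The bounds for uniform and oracle sampling are tight up to constants.

## 4. Conclusions

In this model, the failure of uncertainty sampling is a property of the labeled set, and retraining on that set cannot undo it. Our bounds do not apply to methods that use the unlabeled pool for more than selection. Removing the logarithmic factors in the third part of Theorem 1 remains open.

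## Appendix A. Related work

**Analyses of uncertainty sampling.** The closest works are Ţifrea et al. (2022, 2023). We take from them the model, the parametrization of the error by $\alpha$, and the observation that points near the boundary carry little signal. Mussmann and Liang (2018) study fixed dimension, and Hacohen et al. (2022) study the role of the budget.

Sorscher et al. (2022), Kolossov et al. (2024) and Dohmatob et al. (2026) derive asymptotic errors for data selected by an external model. Cui and Lu (2026) give exact asymptotics for two-stage sampling with data reuse. Cui, Mignacco and Mori (2026) optimize selection schedules for an online learner on a stream. These results have sharp constants, but each concerns a prescribed family of training procedures. We know of no earlier result that separates uncertainty sampling from uniform sampling in high dimensions for all final classifiers.

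**Reusing labeled data.** Lowell et al. (2019) observe that actively collected data often transfer poorly to other models, and van Tulder and Loog (2022) argue that reusability cannot be guaranteed for every successor model. Theorem 1 describes a setting in which every successor model suffers. Lower bounds for all query strategies, such as that of Diakonikolas et al. (2025), also apply to uniform sampling and so give no such separation.

**Origins of the techniques.** Symmetry arguments against rotation-invariant learners go back to Ng (2004); see Warmuth et al. (2024) for a Bayesian form. Lemma D.1 is an instance of statistically equivalent blocks (Tukey, 1947; Fraser, 1951). Lemma D.2 adapts the Frostman-measure and energy method for projection theorems (Mattila, 1995). Lemma C.4 is in the spirit of results showing that different losses give similar classifiers in high dimensions (Muthukumar et al., 2021). We prove all of these lemmas in the form needed here.

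## Appendix B. Pseudocode for uncertainty sampling

Let $\hat\theta_t\ne0$ denote the output of the learner on the first $t$ labeled points. All learners and rules are measurable.

**Algorithm 1: Uncertainty sampling with batch size $b\in\{1,\dots,n-k\}$**

**Input:** seed $(x_i,y_i)_{i\le k}$, a pool of $N$ points, budget $n$.

For $i=k+1,\dots,n$:

1. Set $\tau(i)=k+b\lfloor(i-k-1)/b\rfloor$ and $w_i=\hat\theta_{\tau(i)}$. The oracle version sets $w_i=\theta^\star$.
2. Let $x_i$ minimize $|\langle w_i,x\rangle|$ over the pool.
3. Remove $x_i$ from the pool and obtain its label $y_i$.

**Result:** $\mathcal D=(x_i,y_i)_{i\le n}$.

## Appendix C. Theorems 1 and 2 formal

We first record properties of the distribution and define regular learners. We then state the theorems and the lemmas, and prove the theorems. The lemmas are proved in Appendix D.

Throughout, $c,C>0$ are absolute constants that may change from line to line. They do not depend on the absolute constant $C_0$, which is chosen sufficiently large. We write $u\asymp v$ for $cv\le u\le Cv$.

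### C.1 Properties of the truncated Gaussian mixture

Let $\phi,\Phi$ be the standard normal density and distribution function, and let $P=P_{\theta^\star}$ be the law of $x$. The coordinate $\xi=\langle\theta^\star,x\rangle$ has density
$$p(\xi)=\frac{\phi((|\xi|-\mu)/\sigma)}{2\sigma\Phi(\mu/\sigma)}.$$
Hence $s=|\xi|$ has density at most $1/\sigma$. Since $g^2/2-4\le(|g|-\mu/\sigma)^2\le g^2+4$, we also have
$$c\,e^{-g^2/2}\le\sigma p(\sigma g)\le C\,e^{-g^2/4}\qquad(g\in\mathbb R).\tag{2}$$

For $w\neq0$, define
$$\alpha(w)=\frac{\|w-\langle w,\theta^\star\rangle\theta^\star\|}{|\langle w,\theta^\star\rangle|}\in[0,\infty],\qquad\Psi(\alpha)=\mathbb E\,\Phi(-s/\alpha).$$
The classifier $\operatorname{sgn}\langle w,\cdot\rangle$ has error $\operatorname{Err}(w)\ge\Psi(\alpha(w))$, with equality if $\langle w,\theta^\star\rangle\ge0$. The function $\Psi$ is increasing, and
$$\Psi(\alpha)\asymp\min\{1,\alpha/\sigma\}.\tag{3}$$
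The upper bound follows from the density bound on $s$. For the lower bound, use $\Psi(\alpha)\ge\Phi(-1)\Pr(s\le\alpha)$ and (2).

### C.2 Regular learners

Write $m_i=y_i\langle\hat\theta_t,x_i\rangle$ for the margins, and use bars for averages over $i\le t$. A learner is *regular* if, on linearly independent inputs,
$$\hat\theta_t=\sum_{i\le t}\lambda_iy_ix_i,\qquad\bar\lambda>0,\qquad\sum_{i\le t}(\lambda_i-\bar\lambda)m_i\le0.\tag{4}$$
The last condition says that weights and margins are not positively correlated. Our inputs are almost surely linearly independent, because $n\le d$. The following learners are regular.

- **The signed sum** $\sum_iy_ix_i$, for which all $\lambda_i$ are equal.
- **The max-$\ell_2$-margin classifier.** Its optimality conditions give $\lambda_i\ge0$, $m_i\ge1$ and $\lambda_i(m_i-1)=0$. The last sum in (4) thus equals $-\bar\lambda\sum_i(m_i-1)\le0$.
- **The minimizer of $\sum_i\ell(y_i\langle\theta,x_i\rangle)+\kappa\|\theta\|^2$**, for any convex $\ell$ with $\ell'(0)<0$ and any $\kappa>0$, which may depend on the data. This includes the logistic, hinge, exponential and square losses.

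To check the last case, note that $\lambda_i\in-\partial\ell(m_i)/(2\kappa)$. Hence $(\lambda_i-\lambda_j)(m_i-m_j)\le0$, and summing over pairs gives the last condition in (4). The minimizer is nonzero, so Jensen's inequality gives $\ell(\bar m)<\ell(0)$ and therefore $\bar m>0$. Finally, $t\bar\lambda\bar m\ge\sum_i\lambda_im_i=\|\hat\theta_t\|^2>0$, so $\bar\lambda>0$.

### C.3 Formal statements

Let $\delta\in(0,1/2]$ and $L=\log(2n/\delta)$. We assume
$$\sigma\ge1,\quad0\le\mu\le2\sigma,\quad C_0L\le k\le n/2,\quad N\ge C_0n,\quad d\ge C_0nL.\tag{A}$$
For uniform sampling we put $k=n$ and drop the conditions $k\le n/2$ and $N\ge C_0n$.

**Theorem 3.** *Assume (A), and let $n_{\rm eff}$ be as in Theorem 1. For uniform and oracle sampling, put $\Lambda=1$. For Algorithm 1 with a regular learner, put $\Lambda=L$ and assume also that*
$$d\ge C_0L^9\sigma^2n_{\rm eff}.\tag{5}$$

1. *For every $\theta^\star$, with probability at least $1-\delta$, all equivariant rules satisfy*
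$$\operatorname{Err}(f_{\mathcal D})\ge c\,\Lambda^{-5/2}\varepsilon(n_{\rm eff}).$$
2. *If $\theta^\star$ is uniform on the unit sphere, then every rule satisfies*
$$\mathbb E\operatorname{Err}(f_{\mathcal D})\ge c\,\Lambda^{-5/2}\varepsilon(n_{\rm eff}).$$
3. *There is a $t\le n$, determined by the parameters, such that for every $\theta^\star$, with probability at least $1-\delta$,*
$$\operatorname{Err}\Big(\sum_{i\le t}y_ix_i\Big)\le C\,\Lambda^{3/2}\varepsilon(n_{\rm eff}).$$
*For Algorithm 1 with a regular learner, $\hat\theta_t$ satisfies the same bound. For uniform sampling with $d\ge C_0\sigma^2n$, so does $\hat\theta_n$ for every regular learner.*

When the third term of (1) dominates, condition (5) holds for all $n\le cd/(C_0^2L^{18})$, however large $\sigma$ is.

**Theorem 4.** *Assume (A), let $\theta^\star$ be uniform on the unit sphere, and run Algorithm 1 with $b=1$ and an arbitrary learner. Put $e_t=\operatorname{Err}(\hat\theta_t)+1/\sigma$. With probability at least $1-\delta$,*
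$$e_n\ge c\,\varepsilon(L\mathcal E),\qquad\text{where }\ \mathcal E=k+\frac{n^3}{N^2}+\sum_{t=k}^{n-1}e_t^2.$$

Theorem 4 includes batches, because a learner may ignore its latest labels. It includes randomized learners by conditioning on their randomness.

**Corollary 5.** *Consider Algorithm 1 with a regular learner.*

1. *Assume (A), (5) and $n\ge n_*$. For a suitable absolute constant $C_1$, let $m=\lceil C_1L^5n_{\rm eff}\rceil$, and suppose $m\le n$. With probability at least $1-2\delta$, the max-margin classifier trained on $m$ uniform labels has at most half the error of every equivariant rule trained on $\mathcal D$.*
2. *For large $d$, take $\sigma^2=d/\log^{12}d$, $0\le\mu\le2\sigma$, $k=\lceil\log^2d\rceil$, $n=\lfloor d/\log^{20}d\rfloor$, $N\ge d^{3/2}$ and $\delta=1/d$. Then part 1 applies with $m\le C\log^7d$, for every batch size.*

**The best exponent of a learning curve.** Let $k\le n_*\le n$ and $N\ge n^{3/2}$, and fix $D\ge1$ and $0<\beta<1/2$. Suppose a learner achieves $e_t\le D\min\{1,(n_*/t)^\beta\}$ for all $k\le t\le n$, with probability greater than $\delta$. On this event, $\mathcal E\le C_{\beta,D}\,n_*(n/n_*)^{1-2\beta}$. Theorem 4 then forces
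$$(n/n_*)^{4\beta-1}\le C'_{\beta,D}\,L .$$
Thus no learner sustains an exponent above $1/4$ over a polynomial range of budgets, while passive learning has exponent $1/2$. The term $1/\sigma$ in $e_t$ does not affect this comparison when $n\le d/\sigma^2$.

**The two-stage threshold.** For $b=n-k$, formula (1) gives $n_{\rm eff}\asymp k+n\min\{1,n_*/k\}+n^3/N^2$. This is much smaller than $n$ only if $\sigma\gg(d/k)^{1/4}$. The condition printed in Ţifrea et al. (2022) has exponent $1/6$. The difference comes from their Equation (9), which bounds the maximum of $N$ Gaussians of standard deviation $\alpha_{seed}$ by $\sqrt{2\alpha_{seed}\log N}$. With the correct order $\alpha_{seed}\sqrt{2\log N}$, their argument also gives $1/4$.

### C.4 Lemma statements

Write $x_i=y_is_i\theta^\star+z_i$ and
$$S_t=\sum_{i\le t}s_i,\qquad K_t=\sum_{i\le t}s_i^2.$$
Let $Z_t$ be the matrix with rows $y_iz_i^\top$, $i\le t$. Call an event *negligible* if its probability is at most $e^{-10L}$. The proof of each theorem discards fewer than $100n$ negligible events, whose total probability is below $\delta$.

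The first lemma reduces all classifiers to a single linear one.

**Lemma C.1 (No rule beats the span).** *Let $\theta_0$ be the orthogonal projection of $\theta^\star$ onto $\operatorname{span}(x_1,\dots,x_n)$. Every equivariant rule satisfies $\operatorname{Err}(f_{\mathcal D})\ge\Psi(\alpha(\theta_0))$. If $\theta^\star$ is uniform and $\mathcal D$ is collected by a strategy in Theorem 3, then every rule satisfies $\mathbb E\operatorname{Err}(f_{\mathcal D})\ge\mathbb E\Psi(\alpha(\theta_0))$.*

The next two lemmas control the queries although the same pool is searched at every step. In both, (A) holds and $w_i\neq0$ is any function of $\theta^\star$ and the first $i-1$ labeled points.

**Lemma C.2 (Signal and noise of the queries).** *Outside at most $20n$ negligible events, the following hold.*

1. *For $k<i\le n$, we have $s_i\le C\sigma n/N+C\sqrt L\min\{\sigma,\alpha(w_i)\}$.*
2. *For $t\le n$, we have $\|Z_tZ_t^\top-dI\|\le C\sqrt{tdL}\le d/2$.*
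3. *For $i\le n$, we have $|\langle\Pi_i\theta^\star,z_i\rangle|\le C\sqrt L$ and $\|\Pi_ix_i\|^2\ge d/4$. Here $\Pi_i$ is any prescribed orthogonal projection of rank at least $d-2n$ that depends only on the first $i-1$ labeled points.*

**Lemma C.3 (Lower bound on the collected signal).** *Fix $A\in(0,\sigma]$ and $I=\{t'+1,\dots,t\}$, where $k\le t'<t\le n$ and $|I|\ge\max\{k,(t-k)/2\}$. Outside two negligible events,*
$$\min_{i\in I}\alpha(w_i)\ge A\quad\Longrightarrow\quad\sum_{i\in I}s_i\ge c\,|I|\,A\,L^{-3/2}.$$

The last lemma is deterministic. It replaces the assumption that all points are support vectors.

**Lemma C.4 (Accuracy of regular learners).** *Suppose $\|Z_tZ_t^\top-dI\|\le\eta d$ with $\eta\le1/2$, that $K_t\le d/8$, and that $\eta\sqrt{tK_t}\le S_t/8$. Then every regular learner satisfies*
$$\langle\hat\theta_t,\theta^\star\rangle>0,\qquad\alpha(\hat\theta_t)\asymp\sqrt{td}/S_t.\tag{6}$$

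### C.5 Proof of Theorem 3

We work on the event of Lemma C.2 and discard further negligible events as needed.

**Reduction to $K_n$ and $S_t$.** The component of $\sum_{i\le n}\lambda_iy_ix_i$ along $\theta^\star$ has length at most $\|\lambda\|\sqrt{K_n}$. Its orthogonal component has length at least $\|\lambda\|\sqrt{d/2}$. Hence $\alpha(\theta_0)\ge\sqrt{d/(2K_n)}$. Similarly, the signed sum of the first $t$ points is positively aligned with $\theta^\star$ and has $\alpha\le\sqrt{3td/2}/S_t$.

By (3), Lemma C.1 and $\delta\le1/2$, the three displayed bounds of the theorem follow once we prove
$$K_n\le C\Lambda^5\sigma^2n_{\rm eff},\qquad S_t^2/t\ge c\,\Lambda^{-3}\sigma^2n_{\rm eff}\ \text{ for a suitable deterministic }t.\tag{7}$$

**Seed set.** Since $\Pr(s\le\sigma/4)\le1/4$, Hoeffding's inequality shows that half of the seed signals exceed $\sigma/4$, outside a negligible event. By (2), $\mathbb E e^{s^2/(8\sigma^2)}\le C$. Chernoff's bound therefore gives $K_k\le Ck\sigma^2$, outside a negligible event. Together with $S_k^2\le kK_k$, this yields
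$$S_k\asymp k\sigma,\qquad K_k\le Ck\sigma^2.\tag{8}$$

**Uniform sampling.** Here $k=n$, and (8) proves (7) with $t=n$. If $d\ge C_0\sigma^2n$, then Lemma C.4 applies with $\eta=C\sqrt{nL/d}$, which gives the claim about regular learners.

**Oracle uncertainty sampling.** Since $\alpha(w_i)=0$, Lemma C.2 and (8) give $K_n\le C\sigma^2(k+n^3/N^2)$.

The number of pool points with $s\le\sigma n/(8N)$ is binomial with mean at most $n/8$. It exceeds $n/4$ with probability at most $e^{-n/24}$, which is negligible. At least $n/2$ pool points are labeled, so any selection strategy has
$$S_n\ge\sigma n^2/(32N).\tag{9}$$
Thus (7) holds with $t=k$ if $k\ge n^3/N^2$, and with $t=n$ otherwise.

**Uncertainty sampling.** Define
$$\alpha_0=\frac{\sqrt{d/k}}\sigma,\qquad a_t=\min\{\sigma,(d/t)^{1/4},\alpha_0\}.$$
By (A) and (5), $a_t\ge1$. We prove by induction on $t=k,\dots,n$ that
$$S_t\ge c\,t\,a_tL^{-3/2},\qquad K_t\le CL^5\sigma^2n_{\rm eff},\qquad\text{and (6) holds.}\tag{10}$$
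The case $t=k$ follows from (8) and Lemma C.4. In particular, $\alpha(\hat\theta_k)\asymp\alpha_0$. Now suppose that (10) holds at all times before $t$. We will use that $\tau(i)>k$ implies $\tau(i)\ge i/2$.

*Step 1: the bound on $S_t$.* If $t\le2k$, it follows from (8). If $S_t\ge t(d/t)^{1/4}$, there is nothing to prove. Otherwise, let $I=\{\lfloor t/2\rfloor+1,\dots,t\}$ and take $i\in I$.

If $\tau(i)=k$, then $\alpha(w_i)\ge c\alpha_0$. If $\tau(i)>k$, then $\tau(i)\ge t/4$, and (6) gives
$$\alpha(w_i)\ge c\sqrt{td}/S_t\ge c(d/t)^{1/4}.$$
In both cases $\alpha(w_i)\ge ca_t$. Lemma C.3, applied with the deterministic threshold $A=ca_t$, proves the bound.

*Step 2: the bound on $K_t$.* By Lemma C.2 and (8),
$$K_t\le C\sigma^2\Big(k+\frac{n^3}{N^2}\Big)+CL\sum_{k<i\le t}\min\{\sigma^2,\alpha(w_i)^2\}.$$
The first batch contributes at most $Cb\min\{\sigma^2,\alpha_0^2\}=C\sigma^2b\min\{1,n_*/k\}$ to the sum.

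For a later query, write $\tau=\tau(i)$. The induction hypothesis gives $\alpha(w_i)^2\le CL^3d/(\tau a_\tau^2)$. Checking the three possible values of $a_\tau$, we obtain
$$\min\{\sigma^2,\alpha(w_i)^2\}\le CL^3\Big(\min\{\sigma^2,\sqrt{d/\tau}\}+\frac{k\sigma^2}\tau\Big).$$
As $\tau\ge i/2$, these terms sum to at most $CL^3\sigma^2(\min\{n,\sqrt{nn_*}\}+kL)$. This proves the bound.

*Step 3: the accuracy of $\hat\theta_t$.* Step 2 and (5) give $K_t\le Cd/(C_0L^4)\le d/8$. With $\eta=C\sqrt{tL/d}$, Step 1 and $a_t\ge1$ give
$$\eta\sqrt{tK_t}\le CC_0^{-1/2}\,tL^{-3/2}\le S_t/8 .$$
Lemma C.4 now yields (6).

The constants do not grow during the induction. Those in (6) are fixed by Lemma C.4, Step 1 uses only (6) at earlier times, and Step 2 uses only (6) and Step 1. This proves (10), and with it the first half of (7).

For the second half, consider the largest term of (1), breaking ties in favor of the first.

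- If it is the first, take $t=k$ and use (8).
- If it is the second, then $b>k$. Apply Lemma C.3 to the first batch with $A=c\min\{\sigma,\alpha_0\}$. For $t=k+b$, this gives $S_t^2/t\ge cL^{-3}b\min\{\sigma^2,\alpha_0^2\}$.
- If it is the third, then $\sqrt{nn_*}>k$, which is equivalent to $\alpha_0>(d/n)^{1/4}$. Take $t=n$. By (10), $S_n^2/n\ge cL^{-3}\sigma^2\min\{n,\sqrt{nn_*}\}$.
- If it is the fourth, take $t=n$ and use (9).

This proves (7). The claim about $\hat\theta_t$ follows from (6) and (3). ∎

### C.6 Proof of Theorem 4

Build a subspace by adding, in order, the vectors
$$x_1,\dots,x_k,\ \hat\theta_k,\ x_{k+1},\ \hat\theta_{k+1},\ \dots,\ x_n,\ \hat\theta_n .$$
Its dimension never exceeds $2n$. We bound the increase, at each step, of the squared length of the projection of $\theta^\star$ onto it. Let $W$ denote the subspace just before a step, and $\Pi$ the projection onto $W^\perp$.

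*Adding $x_i$.* By part 3 of Lemma C.2, the increase is
$$\frac{\langle\Pi\theta^\star,x_i\rangle^2}{\|\Pi x_i\|^2}\le\frac{C(s_i^2+L)}d.$$

*Adding $\hat\theta_t$.* At this step $W$ contains $x_1,\dots,x_t$ and $w_{k+1},\dots,w_t$. By (13) in Appendix D.1, the likelihood of the first $t$ labeled points is unchanged when $\theta^\star$ is moved by an orthogonal map that fixes $W$ pointwise. Given these points, the direction of $\Pi\theta^\star$ is therefore uniform in $W^\perp$, which has dimension at least $d/2$.

The increase is zero if $\hat\theta_t\in W$. Otherwise it is $\langle\theta^\star,v\rangle^2$, where $v=\Pi\hat\theta_t/\|\Pi\hat\theta_t\|$ is determined by the labeled points. By the tail bound for a coordinate of a uniform unit vector, this is at most $CL/d$ outside a negligible event.

The final subspace contains $\hat\theta_n$. Summing the increases gives
$$\frac1{1+\alpha(\hat\theta_n)^2}\le\frac{C(K_n+nL)}d.$$
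By (3), $1+\min\{\sigma,\alpha(\hat\theta_t)\}\le C\sigma e_t$. Part 1 of Lemma C.2 and (8) then give $K_n+nL\le CL\sigma^2\mathcal E$. Hence
$$e_n\ge c\min\Big\{1,\frac{1+\alpha(\hat\theta_n)}\sigma\Big\}\ge c\,\varepsilon(L\mathcal E).\qquad∎$$

### C.7 Proof of Corollary 5

If $n\ge n_*$, then $n_{\rm eff}\ge n_*$. By Theorem 3, every equivariant rule has error at least $c\sqrt{n_*/(L^5n_{\rm eff})}$.

Since $L\ge\log C_0$, we have $m\le L^9n_{\rm eff}$ for large $C_0$. So (5) gives $d\ge C_0\sigma^2m$. As $k\le m\le n$, Theorem 3 applies to uniform sampling with budget $m$ and bounds the max-margin error by $C\sqrt{n_*/m}$. A large $C_1$ proves part 1.

In part 2 we have $L\le2\log d$ and $nn_*\le\log^4d$. Hence $n_{\rm eff}\le4\log^2d$ for every $b$. Conditions (A), (5), $n\ge n_*$ and $m\le n$ all hold for large $d$, and $m\le C\log^7d$. ∎

## Appendix D. Proofs of Lemmas

### D.1 The law of the remaining pool

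Fix $\theta^\star$. Query $i$ reveals that no remaining pool point lies in the slab
$$T_i=\{x:|\langle w_i,x\rangle|\le|\langle w_i,x_i\rangle|\}.$$
Put $U_k=\emptyset$ and $U_t=T_{k+1}\cup\dots\cup T_t$.

**Lemma D.1.** *Given the first $t$ labeled points, the $N-(t-k)$ remaining pool points are i.i.d. with law $P(\cdot\mid U_t^c)$. For $t>k$, the mass $P(U_t)$ is distributed as the $(t-k)$-th smallest of $N$ independent uniform variables on $[0,1]$.*

*Proof.* Take i.i.d. points whose scores have a continuous law, and condition on the point with the smallest score. The other points are then i.i.d., conditioned on having a larger score. Induction gives the first claim.

If $M$ points remain before query $i$, it follows that $P(U_i^c)/P(U_{i-1}^c)$ is distributed as the maximum of $M$ uniform variables, independently of the past. The law of $P(U_t)$ therefore does not depend on how the $w_i$ are chosen. For constant $w_i$, it is the stated order statistic. ∎

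The $j$-th smallest of $N$ uniform variables exceeds $u$ with probability at most $e^{-Nu/8}$ whenever $Nu\ge2j$. So for each $t$, outside a negligible event,
$$P(U_t)\le\frac{2(t-k)+80L}N\le\frac{3n}N\le\frac12.\tag{11}$$

Let $\phi_d$ be the standard Gaussian density on $\mathbb R^d$. A labeled point with ground truth $\theta$ has density
$$p_\theta(x,y)=\phi_d(x)\,\frac{p(\langle\theta,x\rangle)}{\phi(\langle\theta,x\rangle)}\,\mathbb 1\{y\langle\theta,x\rangle>0\}.\tag{12}$$
By Lemma D.1, the conditional density of query $i$ is
$$M\,p_\theta(x_i,y_i)\,\mathbb 1\{x_i\notin U_{i-1}\}\,\frac{P_\theta(U_i^c)^{M-1}}{P_\theta(U_{i-1}^c)^M}.$$
The product telescopes, so the first $t$ labeled points have density
$$\frac{N!}{(N-t+k)!}\ P_\theta(U_t^c)^{N-t+k}\prod_{i\le t}p_\theta(x_i,y_i)\prod_{k<i\le t}\mathbb 1\{x_i\notin U_{i-1}\}.\tag{13}$$
Suppose the $w_i$ depend only on the labeled points, and an orthogonal map $R$ fixes all the $x_i$ and $w_i$ up to time $t$. Then $RU_t=U_t$, so (13) takes the same value at $\theta$ and at $R\theta$.

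### D.2 Proof of Lemma C.1

Let $R$ be the identity on $\operatorname{span}(x_1,\dots,x_n)$ and minus the identity on its orthogonal complement. Put $\theta'=R\theta^\star=2\theta_0-\theta^\star$. Note that $\theta_0\ne0$, because $s_1>0$. Write $\operatorname{Err}_\theta$ for the error under ground truth $\theta$. By (12),
$$1-2\operatorname{Err}_\theta(f)=\int f(x)\,h(\langle\theta,x\rangle)\,\phi_d(x)\,dx,\qquad h(\xi)=\operatorname{sgn}(\xi)\frac{p(\xi)}{\phi(\xi)}.$$
The function $h$ is odd. It is also nondecreasing, since $(\log h)'(\xi)=\xi-(\xi-\mu)/\sigma^2\ge0$ for $\xi>0$. Therefore $h(u+v)+h(u-v)$ is either zero or has the sign of $u$.

Apply this with $u=\langle\theta_0,x\rangle$ and $v=\langle\theta^\star-\theta_0,x\rangle$. It shows that $\operatorname{Err}_{\theta^\star}(f)+\operatorname{Err}_{\theta'}(f)$ is minimized by $f=\operatorname{sgn}\langle\theta_0,\cdot\rangle$. The vector $\theta_0$ makes the same acute angle with $\theta^\star$ and $\theta'$, so every $f$ satisfies
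$$\operatorname{Err}_{\theta^\star}(f)+\operatorname{Err}_{\theta'}(f)\ge2\Psi(\alpha(\theta_0)).\tag{14}$$

For an equivariant rule, $R\mathcal D=\mathcal D$ implies $f_{\mathcal D}\circ R=f_{\mathcal D}$. The two errors in (14) are then equal, which proves the first claim.

For the second claim, we check that $\mathcal D$ has the same likelihood under $\theta^\star$ and $\theta'$. For uniform and oracle sampling, (12) and (13) depend on $\theta$ only through the numbers $\langle\theta,x_i\rangle$. For a regular learner, every $w_i$ lies in the span of the data, so the observation after (13) applies. The uniform prior is invariant under $R$. Hence $(\theta^\star,\mathcal D)$ and $(\theta',\mathcal D)$ have the same law, and taking expectations in (14) finishes the proof. ∎

### D.3 Proof of Lemma C.2

The idea is to compare each query with a fresh draw from a thin slab. The comparison costs a factor of order $n$, regardless of $N$.

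**Comparison with a fresh point.** Let $H_i=\{x:|\langle w_i,x\rangle|\le r\}$, with $r$ chosen so that $P(H_i)=6n/N$. Let
$$E_i=\{P(U_{i-1})\le3n/N\}\cap\{x_i\in H_i\}.$$
If the first condition holds, each of at least $N/2$ remaining points lies in $H_i$ with probability at least $3n/N$. The second condition then fails with probability at most $e^{-3n/2}$. By (11), all the $E_i$ hold outside $2n$ negligible events.

For any set $B$ determined by the past, a union bound over the remaining points gives
$$\Pr(x_i\in B,\ E_i\mid\text{past})\le2N\,P(B\cap H_i)=12n\,P(B\mid H_i).\tag{15}$$

**Part 1.** Write $w_i=\omega_1\theta^\star+\omega_2u_i$, where $\omega_2\ge0$ and $u_i\perp\theta^\star$ is a unit vector. Put $g(x)=(\langle\theta^\star,x\rangle/\sigma,\langle u_i,x\rangle)\in\mathbb R^2$. In these coordinates $H_i$ is a centered strip of half-width
$$\rho=r\big/\sqrt{\sigma^2\omega_1^2+\omega_2^2}.$$
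By (2), $P(H_i)\ge c\min\{\rho,1\}$. Hence $\rho\le Cn/N\le1$. Again by (2),
$$P(H_i\cap\{\|g\|>q\})\le Ce^{-q^2/8}\int_{\text{strip}}e^{-\|g\|^2/8}\,dg\le C\rho\,e^{-q^2/8}.$$
So $P(\|g\|>q\mid H_i)\le Ce^{-q^2/8}$. By (15), $\|g(x_i)\|\le C\sqrt L$ outside a further negligible event. This gives $s_i\le C\sigma\sqrt L$. Since $x_i\in H_i$, it also gives
$$|\omega_1|s_i\le\rho(\sigma|\omega_1|+\omega_2)+C\omega_2\sqrt L .$$
These two bounds prove part 1.

**Part 2.** For $i>k$, obtain $z_i'$ from $z_i$ by replacing its coordinate along $u_i$ with an independent standard Gaussian. For $i\le k$, put $z_i'=z_i$. Outside $n$ further negligible events, $\|z_i-z_i'\|\le C\sqrt L$ for all $i$.

Let $\gamma_\perp$ be the standard Gaussian measure on the orthogonal complement of $\theta^\star$. Under $P(\cdot\mid H_i)$, the coordinates orthogonal to $\theta^\star$ and $u_i$ are still standard Gaussian. Including the earlier auxiliary Gaussians in the past, (15) therefore gives
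$$\Pr(z_i'\in B,\ E_i\mid\text{past})\le12n\,\gamma_\perp(B).\tag{16}$$
For seed points this holds with $E_i$ the whole space. Iterating (16), the law of $(z_1',\dots,z_t')$ restricted to $E_1\cap\dots\cap E_t$ is at most $(12n)^t\gamma_\perp^{\otimes t}\le e^{2tL}\gamma_\perp^{\otimes t}$.

We use the following bound (Vershynin, 2010, Corollary 5.35). For $t\le D$, all singular values of a $t\times D$ standard Gaussian matrix lie within $\sqrt t+q$ of $\sqrt D$, with probability at least $1-2e^{-q^2/2}$.

Take $D=d-1$ and $q=6\sqrt{tL}$. The failure probability remains negligible after multiplication by $e^{2tL}$. Replacing the rows $z_i'$ by $z_i$ changes the matrix by at most $C\sqrt{tL}$ in Frobenius norm, and the signs $y_i$ do not affect singular values. So all singular values of $Z_t$ lie within $C\sqrt{tL}$ of $\sqrt d$. Since $d\ge C_0nL$, part 2 follows.

**Part 3.** Let $\Pi_i'$ project onto the vectors in the range of $\Pi_i$ that are orthogonal to $\theta^\star$. Its rank is at least $d-2n-1\ge0.9d$. By (16) and the Gaussian and chi-square tail bounds, outside two negligible events for each $i$,
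$$|\langle\Pi_i\theta^\star,z_i'\rangle|\le C\sqrt L,\qquad\|\Pi_i'z_i'\|^2\ge d/2.$$
The claim follows from $\|z_i-z_i'\|\le C\sqrt L$ and $\|\Pi_ix_i\|\ge\|\Pi_i'x_i\|=\|\Pi_i'z_i\|$. ∎

### D.4 Proof of Lemma C.3

The factor $n$ in (15) is too large for a lower bound on the signals. Instead, we show that a union of tilted slabs cannot concentrate near the true boundary, however the slabs overlap. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$.

**Lemma D.2.** *Let $U$ be a union of at most $n$ slabs $G_j=\{x:|\langle v_j,x\rangle|\le r_j\}$ with $r_j>0$. Suppose each $v_j$ is a unit vector whose component orthogonal to $\theta^\star$ has length at least $\beta>0$. Then, for $0<\eta\le1$,*
$$\gamma\big(U\cap\{|\langle\theta^\star,x\rangle|\le\eta\}\big)\le CL^{3/2}\,\frac\eta\beta\,\gamma(U).$$

*Proof.* If some $r_j>1$, then $\gamma(U)\ge1/2$ while the left side is at most $\eta$. So assume that all $r_j\le1$. Define the pseudometric $\rho(i,j)=\min\{\|v_i-v_j\|,\|v_i+v_j\|\}$ and the index sets
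$$J(i,R)=\{j:\rho(i,j)\le R,\ r_j\le R\}.$$

*Weights and a cover.* Choose weights $\nu_j\ge0$ of maximal total mass $|\nu|$, subject to $\nu(J(i,R))\le R$ for all $i$ and all $R>0$. Only the finitely many radii $\max\{\rho(i,j),r_j\}$ matter, and the constraints imply $\nu_j\le r_j$. So a maximizer exists.

By maximality, every index lies in a *tight* set, meaning one of these finitely many sets with $\nu(J(i,R))=R$. Go through the tight sets in order of decreasing radius, and keep each one that is disjoint from those already kept. The radii of the kept sets sum to at most $|\nu|$. Every tight set meets a kept set of at least the same radius. Hence each index $j$ can be assigned to a kept pair $(i,R)$ with $\rho(i,j)\le3R$ and $r_j\le R$.

*Lower bound on $\gamma(U)$.* We have $cr_j\le\gamma(G_j)\le r_j$. If $\rho(i,j)>0$, the joint density of $(\langle v_i,x\rangle,\langle v_j,x\rangle)$ is at most $C/\rho(i,j)$. Therefore
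$$\gamma(G_i\cap G_j)\le\frac{Cr_ir_j}{\max\{r_i,r_j,\rho(i,j)\}}.$$
Let $F=\sum_j\nu_j\mathbb 1_{G_j}/\gamma(G_j)$, so that $\int F\,d\gamma=|\nu|$. Summing over the indices with $\nu_i>0$ and using $\nu_i\le r_i$, we get
$$\begin{aligned}\int F^2d\gamma&\le C\sum_i\nu_i\int_{r_i}^\infty\frac{\nu(J(i,R))}{R^2}\,dR\le C\sum_i\nu_i\int_{\nu_i}^\infty\frac{\min\{R,|\nu|\}}{R^2}\,dR\\&=C\sum_i\nu_i\Big(1+\log\frac{|\nu|}{\nu_i}\Big)\le CL|\nu|.\end{aligned}$$
The last step bounds the entropy of a distribution on $n$ points by $\log n$. As $F$ vanishes outside $U$, Cauchy–Schwarz gives $\gamma(U)\ge c|\nu|/L$.

*Upper bound near the true boundary.* Fix a kept pair $(i,R)$. Change signs so that $\|v_j-v_i\|\le3R$ for every $j$ assigned to it. Write $v_i=\omega\theta^\star+\beta'u$, where $\beta'\ge\beta$ and $u\perp\theta^\star$ is a unit vector. Decompose $x=g_1\theta^\star+g_2u+x^\perp$.

Let $V=\max_j|\langle v_j-v_i,x^\perp\rangle|$, with the maximum over the assigned indices. Then $V$ is independent of $(g_1,g_2)$, and $\mathbb EV\le CR\sqrt L$. Suppose $x$ lies in an assigned slab, $|g_1|\le\eta$, and $l\le|g_2|<l+1$ for an integer $l\ge0$. Then
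$$|\omega g_1+\beta'g_2|\le(3l+7)R+V .$$
Given $g_1$ and $V$, this confines $g_2$ to a set of length at most $2((3l+7)R+V)/\beta$ on which its density is at most $\phi(l)$. The assigned slabs therefore contribute at most
$$\frac{2\eta}\beta\sum_{l\ge0}\phi(l)\big((3l+7)R+\mathbb EV\big)\le\frac{C\eta R\sqrt L}\beta .$$
Summing over the kept pairs gives $C\eta|\nu|\sqrt L/\beta$. Combining this with $|\nu|\le CL\gamma(U)$ proves the lemma. ∎

We now prove Lemma C.3. Let $B=\{x:|\langle\theta^\star,x\rangle|\le a\}$ with $a=c_1AL^{-3/2}$, where $c_1>0$ is a small absolute constant.

**Part 1: from counts to mass.** Fix $i\in I$ and condition on the past. Let $M\ge N/2$ be the number of remaining points and $Q=P(\cdot\mid U_{i-1}^c)$ their law. Let $F(x)$ be the $Q$-probability of a score at most $|\langle w_i,x\rangle|$, and put $Y_i=MQ(B\cap T_i)$. By Lemma D.1,
$$\Pr(x_i\in B\mid\text{past})=M\int_B(1-F)^{M-1}dQ,\qquad\mathbb E[Y_i\mid\text{past}]=M\int_B(1-F)^MdQ .$$
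Since $(1-F)^{M-1}\le2(1-F)^M+2^{1-M}$, the variable $X_i=\mathbb 1\{x_i\in B\}-2Y_i$ has conditional mean at most $M2^{1-M}\le1/100$.

Moreover, $Q(T_i)$ is the minimum of $M$ uniform variables, so $\mathbb E[Y_i^2\mid\text{past}]\le2$. Hence $\mathbb E[X_i^2\mid\text{past}]\le9$. Using $X_i\le1$ and $e^u\le1+u+u^2$ for $u\le1$, we obtain
$$\mathbb E[e^{X_i/100}\mid\text{past}]\le e^{1/1000}.$$
Thus $\Pr(\sum_{i\in I}X_i>|I|/5)\le e^{-|I|/1000}$, which is negligible because $|I|\ge k$.

By (11), outside a second negligible event, $P(U_t)\le\min\{5|I|/N,\,1/2\}$. Then $Y_i\le2NP(B\cap T_i\setminus U_{i-1})$, and these sets are disjoint. With $U=\bigcup_{i\in I}T_i$, we conclude that
$$\#\{i\in I:x_i\in B\}\le|I|/5+4N\,P(B\cap U).\tag{17}$$

**Part 2: bounding the mass.** Divide the coordinate along $\theta^\star$ by $\sigma$. By (2), the density of the rescaled law with respect to $\gamma$ is at least $c$ everywhere, and at most $C$ on the image of $B$.

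If $\alpha(w_i)\ge A$, the unit normal of the rescaled slab $T_i$ has a component orthogonal to $\theta^\star$ of length at least $A/\sqrt{\sigma^2+A^2}\ge A/(2\sigma)$. Lemma D.2 holds for every family of slabs, so we may apply it to the realized one, with $\beta=A/(2\sigma)$ and $\eta=a/\sigma$. This gives
$$P(B\cap U)\le CL^{3/2}\frac aA\,P(U)\le Cc_1\frac{|I|}N .$$
For small $c_1$, the right side of (17) is at most $|I|/2$. At least half of the queries in $I$ therefore have $s_i>a$, which proves the lemma. ∎

### D.5 Proof of Lemma C.4

We drop the index $t$ from $S_t,K_t,Z_t$ and write $\mathbf s=(s_1,\dots,s_t)$. Rescale $\hat\theta_t$ so that $\bar\lambda=1$. Then $\lambda=\mathbf 1+\Delta$ with $\Delta\perp\mathbf 1$.

The component of $\hat\theta_t$ along $\theta^\star$ is $S+\langle\Delta,\mathbf s\rangle$, and the vector of margins is $ZZ^\top\lambda+(S+\langle\Delta,\mathbf s\rangle)\mathbf s$. By (4), its inner product with $\Delta$ is nonpositive. Dropping the term $\langle\Delta,\mathbf s\rangle^2\ge0$, we obtain
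$$0\ge d\|\Delta\|^2-\eta d\|\Delta\|(\sqrt t+\|\Delta\|)-S\sqrt K\,\|\Delta\| .$$
Since $\eta\le1/2$, it follows that
$$\|\Delta\|\le2\eta\sqrt t+2S\sqrt K/d .$$

This has two consequences. First,
$$|\langle\Delta,\mathbf s\rangle|\le2\eta\sqrt{tK}+2SK/d\le S/2,$$
so $\langle\hat\theta_t,\theta^\star\rangle\in[S/2,3S/2]$. Second, $S\le\sqrt{tK}$ gives $\|\Delta\|\le2\sqrt t$, so $\sqrt t\le\|\lambda\|\le3\sqrt t$. The component of $\hat\theta_t$ orthogonal to $\theta^\star$ is $Z^\top\lambda$, which therefore has length of order $\sqrt{td}$. This proves (6). ∎
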